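\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Polynomial-Size Linear Programs for High-Accuracy Wasserstein-Robust Logistic Regression with $\ell_1$ Cost, Box Support and a Fixed Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein-robust logistic regression with bounded features is a semi-infinite convex program, and it is usually solved by generating cuts. We show that, for box support and $\ell_1$ transport cost, it can be replaced up to an additive error $\delta$ by one explicit linear program. With $n$ features and $K+1$ classes, the program has $(2nK\log_2(1/\delta))^{O(K)}$ variables and constraints per sample, whatever the data. For fixed $K$ this is polynomial in the number of features and in the number of correct digits, whereas a piecewise linear approximation of the loss needs order $\delta^{-K/2}$ pieces. The result extends to integer and categorical features. It also extends, with constants depending on the loss and the score range, to convex losses of $K$ scores that are analytic with positive definite Hessian on a compact range. The construction compresses a branch-and-bound tree by hashing its nodes modulo primes. Two lower bounds limit any linear approximation of the feasible set. The size must be exponential in $K$ already for $\delta=K^{-4}$. With Euclidean cost, three classes and three features can require $\delta^{-1/11}$ inequalities.
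\end{abstract}

\section{Introduction}
Let $x^1,\dots,x^m$ be the feature vectors of $m$ labeled samples. They lie in a compact set $\Xi$ with metric $d$. We study the Wasserstein-robust problem $\inf_{\theta\in\Theta}\cR(\theta)$, where
\begin{equation}\label{WRO}
\cR(\theta):=\sup\Big\{\frac1m\sum_{i=1}^m\mathbb{E}_{P_i}\,\varphi\big(u_i(\theta,x)\big)\;:\;\frac1m\sum_{i=1}^m\mathbb{E}_{P_i}\,d(x,x^i)\le r_0\Big\}.\tag{WRO}
\end{equation}
The supremum is over probability distributions $P_1,\dots,P_m$ on $\Xi$. It is the worst expected loss in the Wasserstein ball of radius $r_0>0$ when labels stay fixed. The vector of \emph{scores} $u_i(\theta,x)\in\R^K$ is affine in $\theta$ and may depend on the $i$th label. The loss $\varphi:\R^K\to\R$ is convex. Our main example is logistic regression with $K+1$ classes,
\begin{equation}\label{logistic}
\varphi(u)=\log\big(1+e^{u_1}+\dots+e^{u_K}\big),
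\end{equation}
where $u_k$ is the linear predictor of the $k$th wrong class minus that of the correct class.

Dualizing the transport budget \cite{MEK,LM,BSW} gives
\begin{gather}
\cR(\theta)=\min_{\lambda,v}\Big\{r_0\lambda+\frac1m\sum_{i=1}^m v_i\;:\;(\theta,\lambda,v_i)\in Z_i,\ i\in[m]\Big\},\label{dual}\\
Z_i:=\big\{(\theta,\lambda,v):\ \lambda\ge0,\ \ \varphi(u_i(\theta,x))-\lambda\, d(x,x^i)\le v\ \ \forall x\in\Xi\big\}.\notag
\end{gather}
For binary logistic regression with unrestricted features, $Z_i$ reduces to one loss constraint and one norm constraint \cite{SEK}. Luo and Mehrotra \cite{LM} pointed out that features in applications are bounded and often integer, so that this reduction is unavailable. They kept the semi-infinite constraints and solved the model on a box, with the $\ell_1$ metric, by a cutting-surface method with a branch-and-bound separation oracle.

We ask whether the cuts are needed, or whether a small program written down in advance can reach the same accuracy. There are two direct ways to write such a program. Listing the relevant points of the box takes exponentially many constraints in $n$. Replacing $\varphi$ by tangent planes takes order $\delta^{-K/2}$ planes, which is exponential in the number of correct digits. We show that both exponential factors can be removed at once, using only linear constraints.

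\subsection*{Contributions and organization of this paper}
Throughout, $\delta\in(0,1/2]$ and $\Lambda:=\log_2(1/\delta)$.
\begin{enumerate}
\item Suppose that the support is a product and that the cost is a sum over features, weighted $\ell_1$ on the numerical ones (Assumption~\ref{ass}). Let $N$ count three for each numerical feature and one for each level of a categorical feature. For the loss \eqref{logistic} we approximate each $Z_i$ within $\delta$ by a linear system of size $(NK\Lambda)^{O(K)}$. The error bound holds for all $\theta$ and all radii. The size does not depend on the samples, the widths of the box or the weights of the metric. For losses that are analytic with positive definite Hessian on a compact set containing the scores, the same bound holds up to a factor depending on the loss and that set. Section~\ref{sec:reform} prepares the proof, and Theorem~\ref{thm:main} and Corollary~\ref{cor:wro} state the results.

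\item Section~\ref{sec:lp} gives the construction. The logarithmic-size approximation of the disk by Ben-Tal and Nemirovski \cite{BN} has to locate one point of tangency. Our constraints can be tight at many points, whose positions depend on the decision variables, and we locate all of them with one small layered graph. The same construction approximates robust geometric programming constraints with box uncertainty and a fixed number of terms (Corollary~\ref{cor:gp}).

\item Section~\ref{sec:lower} shows that neither the bound on $K$ nor the assumption on the cost can be dropped. For the loss \eqref{logistic} on a cube, linear approximations of $Z_i$ with $\delta=K^{-4}$ can need $2^{\Omega(K)}$ inequalities. For three classes, three features and the Euclidean metric, there is for each small $\delta$ a box on which they need $\delta^{-1/11}$ inequalities.
\end{enumerate}
These results concern the size of formulations. The degree of our polynomial is large, and we do not claim that the programs are faster in practice than cut generation.

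\section{Literature Review}

\subsection{Wasserstein-robust regression}
For piecewise affine convex losses, reformulations of polynomial size are known on general conically representable supports \cite{MEK,SKE}. For curved losses the classical reformulations take the support to be the whole space \cite{SEK,SKE}. Chen and Paschalidis \cite{CP} give regularized relaxations of the multiclass logistic model.

For restricted supports, Luo and Mehrotra \cite{LM} use exchange and cutting-surface methods. Selvi et al.\ \cite{SBHW} and Belbasi et al.\ \cite{BSW} treat one score with discrete features. They derive convex programs of exponential size and separate over them in polynomial time. Belbasi et al.\ note that tractable reformulations with bounded continuous features are available only for piecewise affine losses. The closest earlier formulation that we know is due to Sun et al.\ \cite{SJGV}. It is an exact exponential cone program for binary logistic regression with weighted categorical features. Its size grows with the number of distinct values of the total transport cost, which can be $2^n$ for real weights. In robust geometric programming, Hsiung, Kim and Boyd \cite{HKB} use piecewise linear approximations of the two-term log-sum-exp function. We know of no published formulation for logistic regression on a general box whose size is polynomial in both $n$ and $\log(1/\delta)$.

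For fixed $K$, separation over $Z_i$ can be done in polynomial time by enumerating the regions of a hyperplane arrangement, as in \cite{OR}. We use this enumeration in our analysis. Fast separation does not by itself give a small linear program, as the matching polytope shows \cite{Ro}.

\subsection{Linear formulations of convex sets}
Ben-Tal and Nemirovski \cite{BN} approximate second-order cones by linear systems of size logarithmic in $1/\delta$. Together with \cite{FSP}, this handles a single logistic constraint on a bounded range. The difficulty in $Z_i$ is that exponentially many such constraints must share one small system.

Our construction borrows several ideas. Second-order bounds leave few boxes at each level of a branch-and-bound tree \cite{DK}. Dynamic programs give linear formulations through node potentials \cite{MRC}. Strings can be fingerprinted modulo primes, one digit at a time \cite{KR}. Perfect hash families were used in extended formulations by Kaibel, Pashkovich and Theis \cite{KPT}. Our main addition is a choice of potentials that remains feasible on every arc of the hashed tree, including the arcs created by collisions.

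The lower bounds start from the factorization argument of Yannakakis \cite{Ya}. The first is a reduction to a theorem of Braun et al.\ \cite{BFPS}. The second uses the stability of incidence counts between large sets of points and lines, an idea from Roth's method for the Heilbronn problem (see \cite{CPZ}).

\section{Reformulation of the Semi-infinite Constraints}\label{sec:reform}
In this section we reduce each $Z_i$ to inequalities between functions of at most $K$ variables.

\begin{assumption}\label{ass}
The support $\Xi=\Xi_1\times\dots\times\Xi_n$ contains the samples, $d(x,x')=\sum_jd_j(x_j,x_j')$, and $u_i(\theta,x)=\sum_ju_{ij}(\theta,x_j)$ with $u_{ij}$ affine in $\theta$. Each feature has one of two types.
\begin{itemize}
\item Numerical: $\Xi_j\subset\R$ is compact, $d_j$ is a positive multiple of $|x_j-x_j'|$, and $u_{ij}$ is affine in $x_j$.
\item Categorical: $\Xi_j$ is finite. The metric $d_j$ and the dependence of $u_{ij}$ on $x_j$ are arbitrary.
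\end{itemize}
The integer $N\ge2$ is at least three times the number of numerical features plus the total number of categorical levels.
\end{assumption}

Ranges of integers count as numerical features, and an intercept can be included in $u_{i1}$. Since samples are treated separately, the support may also depend on the label, as it does in \cite{LM}.

\begin{definition}\label{def:form}
A \emph{$\delta$-formulation of $Z_i$ on $\Theta$} is a system of linear equations and inequalities, in $(\theta,\lambda,v)$ and auxiliary variables, whose projection $Z'$ contains $Z_i$ and satisfies
\[
(\theta,\lambda,v)\in Z',\ \theta\in\Theta\quad\Longrightarrow\quad(\theta,\lambda,v+\delta)\in Z_i .
\]
If $\Theta$ is not mentioned, it is the whole space. The \emph{size} is the number of variables plus the number of constraints.
\end{definition}

Let $S=S_1\times\dots\times S_n$ be a product of nonempty finite sets with $\sum_j|S_j|\le N$. Given $a_{j\sigma}\in\R^K$ and $b_{j\sigma}\in\R$ for $\sigma\in S_j$, write $a_s=\sum_ja_{js_j}$ and $b_s=\sum_jb_{js_j}$ for $s\in S$. We will approximate the following generic constraint on $(a,b)$:
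\begin{equation}\label{G}
\varphi(a_s)+b_s\le0\qquad\forall s\in S.\tag{G}
\end{equation}

\begin{lemma}\label{lem:finite}
Let Assumption~\ref{ass} hold and fix $i$. Put $S_j=\{\min\Xi_j,\,x^i_j,\,\max\Xi_j\}$ for numerical features and $S_j=\Xi_j$ for categorical ones. Then $(\theta,\lambda,v)\in Z_i$ if and only if $\lambda\ge0$ and \eqref{G} holds for
\begin{equation}\label{subst}
a_{j\sigma}=u_{ij}(\theta,\sigma),\qquad b_{j\sigma}=-\lambda\,d_j(\sigma,x^i_j)-v/n .
\end{equation}
\end{lemma}
\begin{proof}
As a function of one numerical coordinate, $\varphi(u_i(\theta,x))-\lambda d(x,x^i)$ is convex on each side of $x^i_j$. That coordinate can therefore be moved to $S_j$ without decreasing the value. Do this for each numerical coordinate in turn.
\end{proof}

By Fenchel duality, \eqref{G} says that every affine function $\pi\mapsto a_s\cdot\pi+b_s$ lies below the conjugate $\varphi^*$. We split the domain of $\varphi^*$ into pieces on which its curvature varies little.

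\begin{definition}\label{def:patch}
A \emph{patch} is an affine map $T:\R^{K'}\to\R^K$, $0\le K'\le K$, with the following properties. The function $g:=\varphi^*\circ T$ is finite and $C^2$ on $B:=[-2,2]^{K'}$. There are a positive vector $h$, a number $\kappa\ge1$ and a polynomial $\hat g$ of degree at most $D$, where $D\ge1$, such that
\begin{equation}\label{patch}
\diag(h)\preceq\nabla^2g\preceq\kappa\diag(h)\quad\text{and}\quad g\le\hat g\le g+\delta\qquad\text{on }B.
\end{equation}
A family of patches \emph{covers} $U\subseteq\R^K$ if for each $u\in U$ there are a patch in the family and a point $t\in[-1,1]^{K'}$ with $\varphi(u)\le u\cdot T(t)-g(t)+\delta$.
\end{definition}

The next proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:cover}
\emph{(a)} For the loss \eqref{logistic}, $\R^K$ is covered by $(2K\Lambda)^{O(K)}$ patches with $\kappa=3K+6$, $h_k\le1$ and $D=O(\log(K/\delta))$.

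\emph{(b)} Let $\varphi$ be convex on $\R^K$, and real analytic with positive definite Hessian near a compact set $U$. Then $U$ is covered by finitely many patches with $D=O(\Lambda)$. Their number, their parameters $h$ and $\kappa$, and the implied constant depend only on $\varphi$ and $U$.
\end{proposition}

\section{The Linear Formulation}\label{sec:lp}
Until Section~\ref{sec:assemble} we work on one patch of positive dimension, and we write $K$ for that dimension. The decision variables are the coefficients of affine functions $A_{j\sigma}:\R^K\to\R$. We put $A_s=\sum_jA_{js_j}$ and call $M_s:=\hat g-A_s$ the \emph{slack} of $s\in S$.

The plan is as follows. For one feasible family $A$, branch and bound proves that all slacks are nearly nonnegative, and its tree has few nodes at each level. The tree depends on $A$, however, and the union of all possible trees is too large. We therefore identify nodes whose labels agree modulo a prime. For a suitable prime, the few nodes that matter remain distinct. Other nodes still collide with them, and we choose the potentials so that these collisions do no harm.

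\subsection{Cells and dominant functions}
Let $L\ge0$ be the least integer with $4^{L+1}\delta\ge2K\kappa\max_kh_k$, and set
\[
R:=10(2n+1)KD^2,\qquad \eta:=\frac{2KD^2}{R}=\frac1{5(2n+1)},\qquad \eps_l:=4^{L-l+1}\delta\quad(0\le l\le L).
\]
Let $w_{lk}$ be the largest integer power of two not exceeding $\min\{1,(\eps_l/(2K\kappa h_k))^{1/2}\}$. Then $w_{0k}=1$, and $w_{l+1,k}$ equals $w_{lk}$ or $w_{lk}/2$.

The \emph{cells of level $l$} are the boxes with half-sides $w_{l1}/R,\dots,w_{lK}/R$ in the regular grid on $[-1,1]^K$. There are $R^K$ cells of level $0$. Every cell of level $l<L$ is split in the same way into at most $2^K$ children, numbered $e=0,1,\dots$. We label the cells of level $0$ by $0,\dots,R^K-1$. If $Q$ has label $[Q]$, its child number $e$ has label $2^K[Q]+e$. Cells of one level have distinct labels, all below $(2^LR)^K$.

For a cell $Q$, let $c_Q$ be its center and let $\gamma_Q:[-1,1]^K\to Q$ be the coordinatewise scaling and translation onto $Q$. If $Q$ has level $l$ and $Q'$ is its child number $e$, then $\gamma_{Q'}=\gamma_Q\circ\gamma_{l,e}$ for an affine map $\gamma_{l,e}$ that does not depend on $Q$. Let $RQ$ be the cell $Q$ enlarged $R$ times about its center. Then $RQ\subseteq B$, and \eqref{patch} gives
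\begin{equation}\label{flat}
\hat g(c_Q+z)+\hat g(c_Q-z)-2\hat g(c_Q)\le\kappa\sum_kh_kw_{lk}^2+2\delta\le\eps_l\qquad\text{for }c_Q\pm z\in RQ .
\end{equation}

\begin{definition}
For a polynomial $f$, let $\osc f$ be the sum of the absolute values of its nonconstant coefficients. We call $f$ \emph{dominant} if $f(0)\ge\osc f$. Let $\cV$ be the space of functions on $\R^K\times S$ of the form
\[
F(z,s)=f_0(z)+\sum_{j=1}^nf_{js_j}(z),
\]
where $f_0$ and the $f_{j\sigma}$ are polynomials of degree at most $D$. Let $\cD\subset\cV$ consist of the functions that have such a representation with all these polynomials dominant. We write $\osc_Qf:=\osc(f\circ\gamma_Q)$, and say that $f$ is \emph{dominant on $Q$} if $f\circ\gamma_Q$ is dominant.
\end{definition}

The set $\cD$ is a convex cone containing the nonnegative constants, and its members are nonnegative on $[-1,1]^K\times S$. Two representations of one function differ only by subtracting a polynomial $p_j$ from every $f_{j\sigma}$, $\sigma\in S_j$, and adding $\sum_jp_j$ to $f_0$. With the $p_j$ as auxiliary variables, membership in $\cD$ is thus a linear system of size $O(N(D+1)^K)$.

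\begin{lemma}\label{lem:markov}
For every cell $Q$ and every polynomial $f$ of degree at most $D$, we have $\osc_Qf\le\eta\sup_{RQ}|f|$.
\end{lemma}
\begin{proof}
Use coordinates in which $RQ=[-1,1]^K$. Markov's inequality states that $\sup_{[-1,1]}|p'|\le D^2\sup_{[-1,1]}|p|$ for univariate $p$ of degree at most $D$. Applied repeatedly, it gives $|\partial^\alpha f(0)|\le D^{2|\alpha|}\sup_{RQ}|f|$. Hence
\[
\osc_Qf=\sum_{\alpha\ne0}\frac{|\partial^\alpha f(0)|}{\alpha!\,R^{|\alpha|}}\le\big(e^{KD^2/R}-1\big)\sup_{RQ}|f|\le\eta\sup_{RQ}|f|.\qedhere
\]
\end{proof}

\subsection{The linear system}
Put
\[
W:=N^{2K}\big(14R\sqrt{K\kappa}\big)^K,\qquad J:=\big\lceil(L+1)\,W^2K(L+\log_2R)\big\rceil,
\]
and let $\Pi$ be the set of the first $J$ primes. For each $q\in\Pi$, each level $l$ and each residue $r$ modulo $q$, introduce an unknown \emph{potential} $P^q_{l,r}\in\cV$. Its second subscript is always read modulo $q$. Write $M(t,s)=M_s(t)$, and let composition act on the first argument. The system is
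\begin{align}
M\circ\gamma_Q+\eps_L-\sum_{q\in\Pi}P^q_{0,[Q]}&\in\cD&&\text{for each cell $Q$ of level }0,\tag{L1}\label{L1}\\
P^q_{l,r}\circ\gamma_{l,e}-P^q_{l+1,\,2^Kr+e}&\in\cD&&\text{for all }q,\ r,\ l<L\text{ and child numbers }e,\tag{L2}\label{L2}\\
P^q_{L,r}&\in\cD&&\text{for all }q,\ r.\tag{L3}\label{L3}
\end{align}
It is linear in the potentials and in the coefficients of $A$.

\begin{theorem}\label{thm:patch}
The system \eqref{L1}--\eqref{L3} has size $(NKD\kappa(L+1))^{O(K)}$. Moreover:
\begin{enumerate}
\item[\emph{(a)}] If it is solvable for a given $A$, then $A_s\le g+5\delta$ on $[-1,1]^K$ for all $s\in S$.
\item[\emph{(b)}] If $A_s\le g$ on $B$ for all $s\in S$, then it is solvable.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:patch}}
We first prove three lemmas for part (b). In them $A$ is fixed with $A_s\le g$ on $B$ for all $s$, so that every slack is nonnegative on $B$. For a cell $Q$ of level $l$, choose $s^Q\in S$ minimizing $M_s(c_Q)$, and put
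\[
\mu_Q:=M_{s^Q}(c_Q),\qquad V_Q:=2\mu_Q+\eps_l,\qquad E^Q_{j\sigma}:=A_{js^Q_j}-A_{j\sigma}.
\]
Thus $M_{s^Q}+E^Q_{j\sigma}$ is the slack obtained by changing the $j$th entry of $s^Q$ to $\sigma$. The first lemma says that each such change either is nonnegative on all of $Q$ or has very little effect there.

\begin{lemma}\label{lem:local}
We have $\osc_QM_{s^Q}\le\eta V_Q$. For all $j$ and $\sigma$, either $E^Q_{j\sigma}$ is dominant on $Q$, or
\[
0\le E^Q_{j\sigma}(c_Q)<\osc_QE^Q_{j\sigma}\le\eta V_Q .
\]
\end{lemma}
\begin{proof}
For $c_Q\pm z\in RQ$, nonnegativity and \eqref{flat} give
\[
0\le M_{s^Q}(c_Q+z)\le M_{s^Q}(c_Q+z)+M_{s^Q}(c_Q-z)\le V_Q .
\]
Lemma~\ref{lem:markov} now proves the first claim.

Let $E=E^Q_{j\sigma}$. The choice of $s^Q$ gives $E(c_Q)\ge0$. Since $M_{s^Q}+E$ is a slack, $E\ge-V_Q$ on $RQ$. As $E$ is affine, its minimum on $RQ$ is $E(c_Q)-R\osc_QE$. If $E$ is not dominant on $Q$, then $E(c_Q)<\osc_QE$, and so $(R-1)\osc_QE\le V_Q$. Finally, $1/(R-1)\le2/R\le\eta$.
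\end{proof}

We now define the branch-and-bound tree of $A$. All cells of level $0$ are \emph{visited}. A visited cell $Q$ of level $l$ is \emph{critical} if $\mu_Q<2\eps_l$, and the children of critical cells are visited.

Along the tree we discard dominated feature values. For a visited cell $Q$, define maps $\rho^Q_j:S_j\to S_j$ from the maps $\rho^-_j$ of its parent, which are taken to be the identity at level $0$:
\[
\rho^Q_j(\sigma):=\begin{cases}s^Q_j&\text{if }E^Q_{j,\rho^-_j(\sigma)}\text{ is dominant on }Q,\\ \rho^-_j(\sigma)&\text{otherwise.}\end{cases}
\]
Applying these maps entrywise to $s$, set
\[
F_Q(z,s):=M_{\rho^Q(s)}(\gamma_Q(z)),\qquad F^-_Q(z,s):=M_{\rho^-(s)}(\gamma_Q(z)).
\]
Both functions belong to $\cV$. At level $0$ we have $F_Q^-=M\circ\gamma_Q$. If $Q'$ is child number $e$ of a critical cell $Q$ of level $l$, then $F^-_{Q'}=F_Q\circ\gamma_{l,e}$.

\begin{lemma}\label{lem:reduced}
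Let $Q$ be a visited cell of level $l$. Then $F^-_Q-F_Q\in\cD$. If $Q$ is not critical, then $F_Q-\eps_l\in\cD$. If $Q$ is critical, then $3\eps_l-F_Q\in\cD$ and $F_Q+\eps_l\in\cD$.
\end{lemma}
\begin{proof}
In $F^-_Q-F_Q$, the term belonging to $(j,\sigma)$ is either zero or the dominant polynomial $E^Q_{j,\rho_j^-(\sigma)}\circ\gamma_Q$. This proves the first claim. Next,
\[
F_Q(\cdot,s)-\mu_Q=\Big[(M_{s^Q}-\mu_Q)+\sum_jE^Q_{j,\rho^Q_j(s_j)}\Big]\circ\gamma_Q .
\]
Each term in the sum is zero or is not dominant on $Q$. By Lemma~\ref{lem:local}, the polynomials $\eta V_Q\pm(M_{s^Q}-\mu_Q)$ and $2\eta V_Q\pm E^Q_{j,\rho^Q_j(\sigma)}$ are therefore dominant on $Q$. Since $(2n+1)\eta=1/5$, adding them gives $V_Q/5\pm(F_Q-\mu_Q)\in\cD$. That is,
\[
F_Q-\frac{3\mu_Q-\eps_l}5\in\cD\qquad\text{and}\qquad\frac{7\mu_Q+\eps_l}5-F_Q\in\cD .
\]
Now use $\mu_Q\ge2\eps_l$ for a noncritical cell and $0\le\mu_Q<2\eps_l$ for a critical one.
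\end{proof}

\begin{lemma}\label{lem:hash}
At most $W$ cells are visited at each level. There is a prime $q\in\Pi$ such that, at every level, the visited cells have distinct labels modulo $q$.
\end{lemma}
\begin{proof}
Consider the hyperplanes $\{A_{j\sigma}=A_{j\sigma'}\}$, for the pairs whose difference is nonconstant. There are fewer than $N^2$ of them, so they cut $\R^K$ into at most $N^{2K}$ open regions. On the closure of each region a single $s$ maximizes $A_s$. Hence there is a set $S^*$ with $|S^*|\le N^{2K}$ such that the center of every critical cell of level $l$ satisfies $(g-A_s)(c_Q)<2\eps_l$ for some $s\in S^*$.

Let $c$ and $c'$ be two such centers for the same $s$. By \eqref{patch},
\[
0\le(g-A_s)\Big(\frac{c+c'}2\Big)\le2\eps_l-\frac18\sum_kh_k(c_k-c'_k)^2 ,
\]
so $|c_k-c_k'|\le4\sqrt{\eps_l/h_k}$. In coordinate $k$ the centers are spaced $2w_{lk}/R$ apart. If $w_{lk}=1$, this coordinate takes $R$ values in total. Otherwise $2w_{lk}>(\eps_l/(2K\kappa h_k))^{1/2}$, and it takes at most $1+4R\sqrt{2K\kappa}$ values for this $s$. Both numbers are at most $7R\sqrt{K\kappa}$. So there are at most $N^{2K}(7R\sqrt{K\kappa})^K$ critical cells of level $l$, and they have at most $W$ children. At level $0$ we have $R^K\le W$ cells.

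There are thus at most $(L+1)W^2/2$ pairs of visited cells of equal level. The difference of the labels in a pair is nonzero and has at most $K(L+\log_2R)$ prime factors. At most $J/2$ primes divide one of these differences, so some prime in $\Pi$ divides none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
The primes in $\Pi$ sum to $O(J^2\log J)$. The system therefore consists of $O(R^K+2^K(L+1)J^2\log J)$ memberships in $\cD$. Since $n\le N$, this gives the size bound.

(a) Fix $t\in[-1,1]^K$ and $s\in S$. Choose nested cells $Q_0\supseteq\dots\supseteq Q_L$ containing $t$, and put $z_l=\gamma_{Q_l}^{-1}(t)$. By \eqref{L2} and \eqref{L3}, for every $q$,
\[
P^q_{0,[Q_0]}(z_0,s)\ge P^q_{1,[Q_1]}(z_1,s)\ge\dots\ge P^q_{L,[Q_L]}(z_L,s)\ge0 .
\]
Then \eqref{L1} gives $M_s(t)+\eps_L\ge0$. As $\eps_L=4\delta$ and $\hat g\le g+\delta$, the claim follows.

(b) Take $q$ from Lemma~\ref{lem:hash}, and set all potentials of the other primes to zero. For this $q$ let $P^q_{l,r}=G_{l,r}+\eps_L$, where
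\[
G_{l,r}:=\begin{cases}F_Q&\text{if a critical cell $Q$ of level $l$ has }[Q]\equiv r\pmod q,\\ \eps_l&\text{otherwise.}\end{cases}
\]
This is well defined by the choice of $q$. That choice also gives $G_{l,[Q]}=\eps_l$ for every visited cell $Q$ of level $l$ that is not critical. Lemma~\ref{lem:reduced} therefore shows that
\begin{align}
&F_Q^--G_{l,[Q]}\in\cD&&\text{for every visited cell $Q$ of level }l,\label{step}\\
&3\eps_l-G_{l,r}\in\cD\ \text{ and }\ G_{l,r}+\eps_l\in\cD&&\text{for all }l\text{ and }r.\label{cap}
\end{align}
Constraint \eqref{L1} is \eqref{step} at level $0$, and \eqref{L3} is the second part of \eqref{cap} at level $L$.

For \eqref{L2} there are two cases. If $r$ is the residue of a critical cell $Q$ of level $l$, then its child number $e$ is visited, and \eqref{L2} is \eqref{step} for that child. Otherwise $G_{l,r}=\eps_l=4\eps_{l+1}$. Then \eqref{L2} follows from the first part of \eqref{cap} at level $l+1$, whichever residue the arc enters.
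\end{proof}

\subsection{Formulations for the robust model}\label{sec:assemble}
We return to the loss $\varphi$ on $\R^K$ and combine the patches.

\begin{theorem}\label{thm:main}
Consider either of the following cases.
\begin{enumerate}
\item[\emph{(a)}] $\varphi$ is the logistic loss \eqref{logistic}, $U=\R^K$ and $C=1$.
\item[\emph{(b)}] $\varphi$ is convex on $\R^K$ and real analytic with positive definite Hessian near a compact set $U$, and $C$ is a suitable constant depending on $\varphi$ and $U$.
\end{enumerate}
There is a linear system in $(a,b)$ and auxiliary variables, of size $C\,(NK\Lambda)^{O(K)}$, with two properties. It is solvable whenever \eqref{G} holds. Whenever it is solvable, $\varphi(a_s)+b_s\le\delta$ for every $s\in S$ with $a_s\in U$. The constant in the exponent is absolute.
\end{theorem}
\begin{proof}
Take the patches of Proposition~\ref{prop:cover}. On each patch $T$ put $A_{j\sigma}(t)=a_{j\sigma}\cdot T(t)+b_{j\sigma}$, whose coefficients are linear in $(a,b)$, and impose \eqref{L1}--\eqref{L3}. On a patch of dimension zero, impose instead $\sum_j\max_\sigma A_{j\sigma}\le g$, which has size $O(N)$. Both $L$ and $D$ are $O(\log(K/\delta))$, with constants depending on $\varphi$ and $U$ in case (b). This gives the size bound.

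If \eqref{G} holds, Fenchel's inequality gives $A_s\le g$ on $B$ for every patch, so the system is solvable by Theorem~\ref{thm:patch}(b). Conversely, suppose that it is solvable and $a_s\in U$. For some patch and some $t$ in its inner cube,
\[
\varphi(a_s)+b_s\le A_s(t)-g(t)+\delta\le6\delta
\]
by Theorem~\ref{thm:patch}(a). Replace $\delta$ by $\delta/6$.
\end{proof}

\begin{corollary}\label{cor:wro}
Let Assumption~\ref{ass} hold, and let $\varphi$, $U$ and $C$ be as in Theorem~\ref{thm:main}. Suppose that $u_i(\theta,x)\in U$ for all $i$, $\theta\in\Theta$ and $x\in\Xi$, which is automatic for the logistic loss. Then each $Z_i$ has a $\delta$-formulation on $\Theta$ of size $C\,(NK\Lambda)^{O(K)}$. If $\cR_\delta(\theta)$ is the value of \eqref{dual} with these formulations in place of the $Z_i$, then
\[
\cR_\delta(\theta)\le\cR(\theta)\le\cR_\delta(\theta)+\delta\qquad\text{for all }\theta\in\Theta\text{ and all }r_0>0 .
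\]
\end{corollary}
\begin{proof}
Substitute \eqref{subst} into the system of Theorem~\ref{thm:main}, add $\lambda\ge0$, and apply Lemma~\ref{lem:finite}. The two inequalities follow from Definition~\ref{def:form} and \eqref{dual}.
\end{proof}

If $\Theta$ is a polyhedron, minimizing $\cR_\delta$ is a single linear program, and its optimal solutions are $\delta$-optimal for \eqref{WRO}. If $\Theta$ also imposes integrality, it is a single mixed-integer linear program with no new integer variables. For the logistic loss, the polynomials $\hat g$ are rounded Taylor polynomials (Appendix~\ref{app}). With fixed $K$ and rational data, the program can therefore be written down in time polynomial in the input length and $\Lambda$.

Because the $b_{j\sigma}$ are free variables in Theorem~\ref{thm:main}, it also applies outside the Wasserstein setting.

\begin{corollary}\label{cor:gp}
Let $f_0,\dots,f_K$ be real functions that are affine in $\theta$ and affine in $\zeta$. Consider the robust constraint $\log\sum_{k=0}^Ke^{f_k(\theta,\zeta)}\le0$ for all $\zeta\in[-1,1]^n$. There is a linear system of size $(2nK\Lambda)^{O(K)}$ that is implied by this constraint and implies it with right-hand side $\delta$.
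\end{corollary}
\begin{proof}
By convexity it suffices to take $\zeta\in S=\{-1,1\}^n$. Apply Theorem~\ref{thm:main}(a) with $a_\zeta=(f_k-f_0)_{k\in[K]}$ and $b_\zeta=f_0$.
\end{proof}

\section{Limits of Linear Formulations}\label{sec:lower}
In this section the loss is \eqref{logistic}, there is one sample $x^1=0$, and $\theta$ consists of the coefficients of an arbitrary affine map $x\mapsto u(\theta,x)\in\R^K$. We write $Z$ for $Z_1$.

Let $Z'$ be the projection of a $\delta$-formulation of $Z$ with $r$ inequalities. For every $x\in\Xi$ and $\bar u\in\R^K$, the affine function
\begin{equation}\label{tangent}
(\theta,\lambda,v)\longmapsto v+\delta+\lambda\,d(x,0)-\varphi(\bar u)-\nabla\varphi(\bar u)\cdot\big(u(\theta,x)-\bar u\big)
\end{equation}
is nonnegative on $Z'$. By Farkas' lemma, as in \cite{Ya}, its value on $Z'$ equals
\begin{equation}\label{factor}
\sum_{k=0}^r\alpha_k(x,\bar u)\,\beta_k(\theta,\lambda,v),\qquad\alpha_k,\beta_k\ge0 .
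\end{equation}
Here $\beta_0=1$, the other $\beta_k$ are the slacks of the inequalities at a lift of $(\theta,\lambda,v)$, and the $\alpha_k$ are multipliers. Choosing lifts and multipliers of least norm makes all these functions Borel measurable.

\subsection{Many classes}
\begin{theorem}\label{thm:classes}
Let $n\ge2$, $K=2n$ and $\Xi=[0,1]^n$ with the $\ell_1$ metric. Every $\delta$-formulation of $Z$ with $\delta\le K^{-4}$ has $2^{\Omega(K)}$ inequalities.
\end{theorem}
\begin{proof}
Put $c=3/(1+3n)$ and $\eps=c/(4n^2)$. Then $c\eps/2\ge K^{-4}$, so we may assume $\delta=c\eps/2$. For $y\in\{0,1\}^n$ consider the scores $u(x)=\bar u(x)+\eps z(x)$, where for $j\in[n]$
\[
\bar u_j=x_j\log2,\quad \bar u_{n+j}=(1-x_j)\log2,\quad z_j=2y_j(2-y\cdot x),\quad z_{n+j}=-y_j(2-y\cdot x).
\]
These are affine in $x$. At a vertex $x\in\{0,1\}^n$ we have $\varphi(\bar u)=\log(1+3n)$. Entries $j$ and $n+j$ of $\nabla\varphi(\bar u)$ are $(1+x_j)/(1+3n)$ and $(2-x_j)/(1+3n)$. Hence
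\[
\nabla\varphi(\bar u)\cdot z=c\,(y\cdot x)(2-y\cdot x)=c\,\big(1-(1-y\cdot x)^2\big).
\]
The second derivative of $\varphi$ along $z$ is a variance, so it is at most $\|z\|_\infty^2\le4n^2$. It follows that $\varphi(u(x))\le v:=\log(1+3n)+3c\eps/2$ at all vertices, and by convexity on $\Xi$. With $\lambda=0$ we obtain a point of $Z$ for each $y$.

At this point, the function \eqref{tangent} for a vertex $x$ and $\bar u=\bar u(x)$ takes the value $c\eps\,(1+(1-y\cdot x)^2)$. By \eqref{factor} and Theorem~\ref{thm:udisj} in the appendix, $r+1\ge2^{\Omega(n)}$.
\end{proof}

\subsection{Euclidean transport cost}
Lemma~\ref{lem:hash} uses the fact that the slack is small only near a few points. With a curved cost it can be small along a whole line, and this rules out formulations of polylogarithmic size. Write $\omega_a=(\cos a,\sin a)$ and $\omega_a'=(-\sin a,\cos a)$.

\begin{lemma}\label{lem:lines}
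Let $\alpha_k(y,s)\ge0$ on $[-1,1]^2\times[-1,1]$ and $\beta_k(a,b)\ge0$ on $[0,2\pi)\times[-1,1]^2$ be Borel functions such that
\[
\Big|\sum_{k=0}^r\alpha_k(y,s)\beta_k(a,b)-\|y-b-s\omega_a\|_2^2\Big|\le\eps\qquad\text{everywhere.}
\]
If $\eps$ is small enough, then $r\ge c\,\eps^{-1/5}/\log(1/\eps)$ for an absolute constant $c>0$.
\end{lemma}
\begin{proof}
For a bounded Borel function $f$ on $\R^3$ with compact support and $\tau\ge0$, put
\[
X_\tau f(a,b):=\int f(b+s\omega_a+\tau\omega_a',\,s)\,ds .
\]
Its Fourier transform in $b$ is $e^{2\pi i\tau\,\xi\cdot\omega_a'}\hat f(\xi,-\xi\cdot\omega_a)$. Plancherel's theorem and $|e^{it}-1|^2\le2|t|$ give
\begin{equation}\label{xray}
\|X_\tau f-X_0f\|_2^2\le4\pi\tau\int_{\R^2}\!\int_0^{2\pi}|\xi\cdot\omega_a'|\,|\hat f(\xi,-\xi\cdot\omega_a)|^2\,da\,d\xi\le8\pi\tau\|f\|_2^2 .
\end{equation}
The last step is the substitution $a\mapsto-\xi\cdot\omega_a$, which is at most two-to-one for $\xi\neq0$.

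Every product $\alpha_k\beta_k$ is at most $16$. Discard the products that vanish identically, and rescale the others so that $\sup\alpha_k=1$. Then $\beta_k\le16$. For integers $0\le l\le\log_2(8/\eps)$ define
\[
Y_{kl}:=\{2^{-l-1}<\alpha_k\le2^{-l}\},\qquad H_{kl}:=\{\beta_k>2^{l+1}\eps\}.
\]
Every pair with $\alpha_k\beta_k>2\eps$ lies in some $Y_{kl}\times H_{kl}$. On $Y_{kl}\times H_{kl}$ we have $\alpha_k\beta_k>\eps$, so $y\ne b+s\omega_a$ there. Thus $X_0f=0$ on $H_{kl}$ when $f$ is the indicator of $Y_{kl}$. By \eqref{xray} and the Cauchy--Schwarz inequality,
\begin{equation}\label{few}
\int_{H_{kl}}X_\tau f=O(\sqrt\tau).
\end{equation}

Set $\tau^2=(2r+4)\eps$. If $\tau>1/3$, the conclusion already holds. Otherwise consider the triples $(a,b,s)$ with $\|b\|_\infty\le1/3$ and $|s|\le1/3$, which form a set of measure greater than $1$. For each of them, $y=b+s\omega_a+\tau\omega_a'$ lies in $[-1,1]^2$, and the sum of the products is at least $\tau^2-\eps>2(r+1)\eps$. So $((y,s),(a,b))$ lies in some $Y_{kl}\times H_{kl}$. The integral in \eqref{few} bounds the measure of the triples covered by one pair $(k,l)$. Summing over $(k,l)$ gives
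\[
1=O\Big((r+1)\log(1/\eps)\,\big((r+2)\eps\big)^{1/4}\Big),
\]
which implies the lemma.
\end{proof}

\begin{theorem}\label{thm:euclid}
Let $K=2$, $\rho=\delta^{1/4}$ and $\Xi=[0,1]\times[-\rho,\rho]^2$ with the Euclidean metric. For all sufficiently small $\delta$, every $\delta$-formulation of $Z$ has at least $\delta^{-1/11}$ inequalities.
\end{theorem}
\begin{proof}
Write $x=(x_1,y)$ with $y\in\R^2$, and write the two scores as $(w+z,\,w-z)$. Then $\varphi=\log(1+2e^w\cosh z)$. For $z=O(\rho)$ and $w=O(\rho^2)$,
\[
\varphi=\log3+\tfrac13(2w+z^2)+O(\rho^4),\qquad\|(1,y)\|=1+\tfrac12\|y\|^2+O(\rho^4).
\]
For $a\in[0,2\pi)$ and $b\in[-\rho,\rho]^2$ take
\[
z=\omega_a\cdot(y-b),\quad w=b\cdot y-2(1-x_1),\quad\lambda=\tfrac23,\quad v=\log3-\tfrac23+\tfrac13\|b\|^2+C_0\rho^4 .
\]
We claim that this point lies in $Z$ for a large absolute constant $C_0$. On the face $x_1=1$, the constraint follows from the two expansions and $z^2\le\|y-b\|^2$. For fixed $y$, the loss is convex in $x_1$. Its value at $x_1=0$ is below its value at $x_1=1$ by $\log3-\log(1+2e^{-2})+o(1)>2/3$. So lowering $x_1$ from $1$ by $\Delta$ lowers the loss by at least $2\Delta/3$, and it lowers $\lambda\|x\|$ by at most $2\Delta/3$. This proves the claim.

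Now take \eqref{tangent} with $x=(1,y)$ and $\bar u=(s,-s)$, where $|s|\le\rho$. The tangent plane at $\bar u$ has value $\log3+\frac13(2w+2sz-s^2)+O(\rho^4)$. Since $\delta=\rho^4$, the value of \eqref{tangent} at our point is
\[
\tfrac13\|y-b-s\omega_a\|^2+O(\rho^4).
\]
Divide $y$, $b$ and $s$ by $\rho$, and multiply this value by $3/\rho^2$. By \eqref{factor}, Lemma~\ref{lem:lines} applies with $\eps=C_1\delta^{1/2}$ for an absolute constant $C_1$. Hence $r=\Omega(\delta^{-1/10}/\Lambda)$.
\end{proof}

On the same box with the $\ell_1$ metric, Corollary~\ref{cor:wro} gives size $(2\Lambda)^{O(1)}$.

\section{Concluding Remarks}
For product supports, $\ell_1$ costs and a fixed number of classes, the semi-infinite logistic model of \cite{LM} can be replaced by a linear program whose size is polynomial in the number of features and in the number of correct digits. We have not tried to optimize this size. For binary logistic regression on a box, our estimates give about $n^9\Lambda^{15}$ per sample, and a practical version would need a much more economical hashing scheme. We also leave open whether binary logistic regression on a box has comparable formulations under the Euclidean metric, since Theorem~\ref{thm:euclid} needs three classes.

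\appendix
\section{Supplements for Sections~\ref{sec:reform} and~\ref{sec:lower}}\label{app}

\subsection*{Proof of Proposition~\ref{prop:cover}}
Suppose that $g$ is holomorphic near the complex polydisc $\{|t_k|\le4\}$ and bounded by $G$ on it. For $t\in B$, apply Cauchy's estimate to $z\mapsto g(zt)$ on $|z|\le2$. It shows that the Taylor polynomial of total degree $D$ has error at most $G2^{-D}$ on $B$. Choose $D\ge1$ with $G2^{-D}\le\delta/4$, round the coefficients with a further error of at most $\delta/4$ on $B$, and add $\delta/2$. The result is a polynomial $\hat g$ as in \eqref{patch}. We use this in both parts.

(a) Put $u_0=0$, and identify the domain of $\varphi^*$ with the probability vectors $\pi$ on $\{0,\dots,K\}$. Then $\varphi^*(\pi)=\sum_k\pi_k\log\pi_k$. Given $u$, let $\bar\pi_k=e^{u_k-\varphi(u)}$ and $I=\{k:\bar\pi_k\ge\delta/(2K)\}$. The set $I$ contains the index of the largest entry, so $\bar\pi(I)\ge1-\delta/2$. Let $\pi'$ be $\bar\pi$ conditioned on $I$. Then
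\[
u\cdot\pi'-\varphi^*(\pi')=\log\sum_{k\in I}e^{u_k}=\varphi(u)+\log\bar\pi(I)\ge\varphi(u)-\delta .
\]
It remains to place $\pi'$ in the image of the inner cube of a patch from a short list.

Let $k_0$ index a largest entry of $\pi'$, let $I'=I\setminus\{k_0\}$, and let $\nu=1/(8K+8)$. For $k\in I'$, let $\tau_k$ be the largest integer power of $1+\nu$ not exceeding $\pi'_k$. Define $T(t)=\pi$ for $t\in\R^{I'}$ by
\[
\pi_k=\tau_k(1+\nu t_k)\quad(k\in I'),\qquad\pi_{k_0}=1-\sum_{k\in I'}\pi_k,\qquad\pi_k=0\quad(k\notin I).
\]
Then $\pi'=T(t)$ for some $t\in[0,1]^{I'}$. Each $\tau_k$ lies in $[\delta/(4K),1]$ and so takes $O(K\log(K/\delta))$ values. Hence at most $(2K\Lambda)^{O(K)}$ maps $T$ arise.

At $t=0$ we have $\pi_{k_0}\ge\pi'_{k_0}\ge1/(K+1)$, and also $\sum_{k\in I'}\tau_k\le1$. On the complex polydisc $\{|t_k|\le4\}$, each $\pi_k$ with $k\in I$ therefore differs from its value at $t=0$ by at most half of that value. So $g=\varphi^*\circ T$ extends holomorphically with $G=O(K)$, which gives $D=O(\log(K/\delta))$. On $B$,
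\[
\nabla^2g=\nu^2\Big(\diag\big(\tau_k^2/\pi_k\big)+\tau\tau^{T}/\pi_{k_0}\Big).
\]
Here $\tau_k/\pi_k\in[2/3,2]$ and $1/\pi_{k_0}\le2K+2$. The Cauchy--Schwarz inequality gives $\tau\tau^T\preceq\diag(\tau)$. Thus \eqref{patch} holds with $h_k=\frac23\nu^2\tau_k\le1$ and $\kappa=3K+6$.

(b) We have $\varphi^*(\nabla\varphi(u))=u\cdot\nabla\varphi(u)-\varphi(u)$. By the analytic inverse function theorem, $\varphi^*$ is analytic with positive definite Hessian near each point $\pi$ of the compact set $\nabla\varphi(U)$. For small $\nu>0$, the map $T(t)=\pi+\nu t$ therefore gives a function $g$ that is holomorphic near the polydisc and has positive definite Hessian on $B$. Finitely many of the sets $T((-1,1)^K)$ cover $\nabla\varphi(U)$, and they do not depend on $\delta$. For $u\in U$, choose one of them and a point $t$ with $T(t)=\nabla\varphi(u)$. Then $\varphi(u)=u\cdot T(t)-g(t)$. \qed

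\subsection*{Nonnegative rank of shifted unique disjointness}
\begin{theorem}[Braun, Fiorini, Pokutta and Steurer \cite{BFPS}]\label{thm:udisj}
Fix $\varrho\ge1$. Let $H$ be a nonnegative matrix indexed by $x,y\in\{0,1\}^n$, with $H_{xy}=\varrho$ when $x\cdot y=0$ and $H_{xy}=\varrho-1$ when $x\cdot y=1$. Every expression of $H$ as a sum of nonnegative rank-one matrices has $2^{\Omega(n)}$ terms.
\end{theorem}
The proof of Theorem~\ref{thm:classes} uses the case $\varrho=2$.

\end{document}
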